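\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\plog}{\operatorname{plog}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Iterated Metric Refinement\\ for Minimax Graphon Estimation in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graphons whose cross-sections have bounded variation. Ignoring logarithms, their minimax mean-square error is $n^{-1}$. Tractable estimators that smooth along an estimated vertex metric guarantee only $n^{-1/2}$, which is the additive error of the metric. We show that a metric with additive error $\Delta\ge 1/n$, even on average, yields a polynomial-time estimator with error $\sqrt{\Delta/n}$. This estimate defines a better metric, and the two steps can be iterated. The resulting algorithm attains the minimax rate whenever the squared $L_2$ distance between cross-sections grows at least linearly in the latent distance. It needs no monotonicity, no smoothness and no knowledge of where the graphon jumps. Under the assumptions of Wei, Madrid-Padilla and Sharpnack, the same algorithm improves their rate from $n^{-1/2}$ to $n^{-3/4}$. If the planted clique conjecture holds, both $\sqrt{\Delta/n}$ and $n^{-3/4}$ are optimal in polynomial time, up to factors $n^{o(1)}$.
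\end{abstract}

\section{Introduction}

Total variation denoising recovers an $n\times n$ image of bounded variation with mean-square error (MSE) $n^{-1}\plog n$, where $\plog n$ denotes a power of $\log n$ \cite{HR}. The adjacency matrix of a network is such an image with its rows and columns shuffled. Wei, Madrid-Padilla and Sharpnack \cite{WMS} proposed to estimate a metric on the vertices, form its nearest neighbor graph, and run the fused lasso on the Cartesian square of that graph. This is the power graph fused lasso (PGFL). Their MSE bound is of the order of the additive error of the metric, which is about $n^{-1/2}$ for the available metrics. They noted that an additive error of order $n^{-1}$ would give a tractable, nearly minimax estimator, and left open whether better metrics exist.

This paper constructs such metrics, with the error measured on average over the vertices, for graphons with separated cross-sections. It also determines what can be gained from a metric of any given accuracy.

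\subsection{Methodological overview: denoising a network by refining its metric}

{\bf Graphons} generate a network from a measurable function $f:[0,1]^2\to[0,1]$. Each vertex $i\in V=\{1,\dots,n\}$ receives an independent uniform label $\xi_i$. Given the labels, the edges $A_{ij}$, $i\ne j$, are independent Bernoulli variables with means $P_{ij}=f(\xi_i,\xi_j)$, and $A_{ii}=0$. In the undirected model $f$ and $A$ are symmetric and independence holds for $i<j$. Our upper bounds cover both models. We write $A_i,P_i$ for rows, and the MSE of an estimate $\hat P$ is $n^{-2}\|\hat P-P\|_F^2$.

{\bf The segment nuclear norm} is the penalty that we use in place of total variation. A metric with additive error $\Delta$ confuses each vertex with about $N=n\Delta$ others. Fusing these vertices blurs every jump of $f$, at a cost of about $N$ per row in squared error. However, an $N\times N$ block that is crossed by a jump has nuclear norm $O(N\log N)$, no matter how it is shuffled. A spectral method applied to that block therefore pays only about $\sqrt N$ per row. Our penalty allows constant blocks and low-rank blocks at all positions and scales, and a convex program chooses among them.

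{\bf Metric refinement} uses the distances between the rows of $\hat P$ as the next metric. If different cross-sections of $f$ are well separated, each vertex is now confused with about $\sqrt N$ others. After $O(\log\log n)$ rounds only $\plog n$ remain. There are two obstacles to making this precise. An MSE bound controls the new metric only on average, so some vertices may be placed arbitrarily badly. Also, every round depends on the same noise. We prove a denoising bound that tolerates misplaced vertices and holds for all orderings of the vertices at once.

\subsection{Related Work and Contributions}

Several estimators first arrange the vertices and then smooth. The arrangement may come from the degrees \cite{CA} or from counts of common neighbors \cite{ZLZ,WMS,MC}. For graphons of bounded variation, \cite{WMS} and \cite{MC} obtain MSE $n^{-1/2}\plog n$ under identifiability conditions. Singular value thresholding \cite{Cha,Xu} needs no arrangement, but it does no better than $n^{-1/2}$ even over monotone matrices \cite{SBGW}. Our penalty is an atomic norm \cite{BTR}. It is close in form to the multiscale low-rank decomposition of \cite{OL} and the $(k,q)$-trace norm of \cite{ROV}.

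{\bf Contribution 1.} We turn any metric with average additive error $\Delta\ge1/n$ into an estimator with MSE $\sqrt{\Delta/n}\,\plog n$. Under the identifiability conditions of \cite{WMS} or \cite{MC}, this gives $n^{-3/4}\plog n$.

Minimax graphon estimators are generally defined by exhaustive search \cite{GLZ}. For matrices with jumps along curves, the fast tractable methods that we know rely on a prescribed shape. These include noisy sorting \cite{BM,MWR}, matrices with monotone rows and columns \cite{MPW,LM,PCV}, and graphons that decrease away from the diagonal and vanish outside a band \cite{JS,JLS}. The idea of taking the square root of an ordering error in each round appears in \cite{MWR,JS}, and localized spectral steps appear in \cite{LM,PCV}. These methods use the prescribed shape to decide which of two vertices comes first. No such comparison is available for a general graphon.

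{\bf Contribution 2.} We give a polynomial-time estimator, with no unknown tuning parameters, that has MSE $n^{-1}\plog n$ for every graphon of bounded variation with linearly separated cross-sections. This rate is minimax up to logarithms.

Luo and Gao \cite{LG} gave evidence of a computational gap in graphon estimation by analyzing low-degree polynomials. Models with many hidden clusters are studied in \cite{CX}, and reductions from planted clique in \cite{BBH}.

{\bf Contribution 3.} Assuming the planted clique conjecture, we show that no polynomial-time estimator improves the exponents in Contribution 1. In particular, the assumptions of \cite{WMS} alone do not permit a tractable metric with additive error $n^{-1/2-\epsilon}$.

\section{Method}

\subsection{Segment nuclear norm denoising}

An \emph{ordering} $\sigma=(\sigma_1,\dots,\sigma_n)$ lists the vertices, and a \emph{segment} is a set of consecutive vertices in this list. To a segment $S$ we attach two subspaces of $\mathbb R^n$: the line spanned by $\one_S$, and the space of all vectors supported on $S$. For a nonempty set $\Sigma$ of orderings, let $\mathcal U(\Sigma)$ consist of the subspaces attached to their segments. Define the norm
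\[
\Omega_\Sigma(M)=\min\Big\{\sum_{U,U'\in\mathcal U(\Sigma)}\sqrt{\dim U+\dim U'}\;\|M_{U,U'}\|_* \ :\ M=\sum_{U,U'}M_{U,U'}\Big\}.
\]
Here $\|\cdot\|_*$ is the nuclear norm, and $M_{U,U'}$ must have its columns in $U$ and its rows in $U'$. The estimator solves
\begin{equation}\label{eq:fit}
\min_{M\in\mathbb R^{n\times n}}\ \|A-M\|_F^2+2\lambda\,\Omega_\Sigma(M),\qquad \lambda=6\sqrt{\log n},
\end{equation}
and then clips the entries to $[0,1]$. We call the result $\hat P_\Sigma$. Since $|\mathcal U(\Sigma)|\le|\Sigma|\,n(n+1)$, this is a semidefinite program of size polynomial in $n$ and $|\Sigma|$. Solving it to additive accuracy $1$ takes polynomial time and suffices for all our bounds.

\subsection{Iterated graphon estimation}

Algorithm \ref{alg:order} converts a metric into an ordering. (Throughout, metrics may vanish on distinct vertices.) It first extracts tight groups of $N$ vertices and then joins the groups by a greedy tour. Greedy tours of individual vertices were used for graphon estimation in \cite{MC}. We write $\mathcal S(\hat d)$ for the set of orderings obtained as $N$ runs over $1,2,4,\dots$ up to $n$.

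\begin{algorithm}[ht]
\caption{Ordering by nearest neighbor groups}\label{alg:order}
\textbf{Input:} metric $\hat d$ on $V$, group size $N$\qquad \textbf{Output:} ordering $\sigma$
\begin{algorithmic}[1]
\While{at least $4N$ vertices are unassigned}
\State Choose an unassigned set $g$ of size $N$ and a center $c_g\in g$ minimizing $\max_{i\in g}\hat d(c_g,i)$.
\State Declare $g$ a group.
\EndWhile
\State Regard each group as a path with one node.
\While{there are at least two paths}
\State Among end groups of different paths, link the two whose centers are closest.
\EndWhile
\State List the groups along the path, each in any order, followed by the unassigned vertices.
\end{algorithmic}
\end{algorithm}

We start from the degree metric and the metric of \cite{WMS},
\[
\hat d_0^2(i,j)=\frac1n\big|\langle A_i-A_j,\one\rangle\big|,\qquad
\hat d_1^2(i,j)=\frac1{n^2}\sum_{k}\big|\langle A_i-A_j,A_k\rangle\big|.
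\]
The latter differs from the version in \cite{WMS} by $O(1/n)$.

\begin{algorithm}[ht]
\caption{Iterated metric refinement}\label{alg:main}
\textbf{Input:} adjacency matrix $A$\qquad \textbf{Output:} estimate $\hat P$
\begin{algorithmic}[1]
\State $\Sigma\gets\mathcal S(\hat d_0)\cup\mathcal S(\hat d_1)$ and $T\gets\lceil\log_2\log_2 n\rceil$.
\For{$t=0,\dots,T$}
\State $\hat P\gets\hat P_\Sigma$.
\State $\hat d(i,j)\gets n^{-1/2}\|\hat P_i-\hat P_j\|_2$ for all $i,j$.
\State $\Sigma\gets\Sigma\cup\mathcal S(\hat d)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theory}

We first analyze \eqref{eq:fit} for a fixed matrix $P$ and arbitrary orderings, and then apply the result to graphons. All proofs are in the Appendix. We take $n$ sufficiently large and $B\ge1$. The constants $c,C$ are absolute in Section 3.1. Afterwards they may depend on the constants $B,L,\beta$ of the assumptions. We write $|\cdot|_\circ$ for distance on a cycle, either $\mathbb Z_n$ or $\mathbb R/\mathbb Z$.

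\subsection{Guarantees for general orderings}

In this subsection $P\in[0,1]^{n\times n}$ is deterministic. The matrix $A\in[0,1]^{n\times n}$ has off-diagonal entries with means $P_{ij}$, which are independent, or independent up to symmetry. The vertices have unknown distinct ranks $r_i\in\{1,\dots,n\}$, which we view as elements of $\mathbb Z_n$. When the vertices are sorted by rank, every row and every column of $P$ has total variation at most $B$.

We measure the quality of an ordering $\sigma$ through an intermediate bijection $\pi:V\to\mathbb Z_n$. Put
\[
D=\sum_{i}|\pi_i-r_i|_\circ,\qquad Q=\sum_{t<n}|\pi_{\sigma_{t+1}}-\pi_{\sigma_t}|_\circ,\qquad
\mathcal R(\sigma)=\frac1n\min_\pi\sqrt{Q(Q+D)}.
\]
Thus $\sigma$ is good if it becomes a short tour after a small total displacement of the vertices. The true ordering has $\mathcal R\le1$. Every ordering has $\mathcal R\ge1/2$, because $Q\ge n-1$, and $\mathcal R\le\sqrt n$, by taking $\pi_{\sigma_t}=t$.

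\begin{theorem}[Denoising along any orderings]\label{thm:order}
With probability at least $1-2n^{-n}$, simultaneously for all nonempty sets $\Sigma$ of at most $\log^4n$ orderings,
\[
\frac1{n^2}\|\hat P_\Sigma-P\|_F^2\le\frac{CB\log^5n}{n}\,\min_{\sigma\in\Sigma}\mathcal R(\sigma).
\]
\end{theorem}

The same proof shows that minimizing \eqref{eq:fit} over all single orderings as well gives MSE at most $CBn^{-1}\log^5n$. So bounded variation alone suffices for the fast rate if computation is unrestricted.

We say that a metric $\hat d$ has \emph{average additive error} $\Delta$ and \emph{distortion} $\kappa\ge1$ if there are $a>0$, $p\in(0,2]$, numbers $\tau_i\in[0,\kappa]$, and numbers $e_i\ge0$ with $n^{-1}\sum_ie_i\le\Delta$, such that for all $i,j$,
\begin{equation}\label{eq:metric}
\frac{|r_i-r_j|_\circ}{n}-e_i-e_j\ \le\ a\,\hat d(i,j)^p\ \le\ |\tau_i-\tau_j|+e_i+e_j .
\end{equation}
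This relaxes the lower Lipschitz and piecewise Lipschitz conditions of \cite{WMS}. The additive error may vary with the vertex, and $\tau$ may have any number of jumps. The algorithm uses none of these quantities.

\begin{theorem}[Denoising with any metric]\label{thm:metric}
If $\hat d$ has average additive error $\Delta$ and distortion $\kappa$, then some $\sigma\in\mathcal S(\hat d)$ satisfies $\mathcal R(\sigma)\le C\kappa\sqrt{1+n\Delta}\,\log^2n$. Hence, on the event of Theorem \ref{thm:order}, every $\Sigma\supseteq\mathcal S(\hat d)$ with $|\Sigma|\le\log^4n$ satisfies
\[
\frac1{n^2}\|\hat P_\Sigma-P\|_F^2\le CB\kappa\Big(\sqrt{\frac\Delta n}+\frac1n\Big)\log^7n .
\]
The metric may depend on $A$ in any way.
\end{theorem}

\subsection{Graphon estimation}

Our regularity condition is the one used in \cite{WMS}.

\begin{assumption}\label{as:bv}
For every $v\in[0,1]$, the functions $f(\cdot,v)$ and $f(v,\cdot)$ have total variation at most $B$.
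\end{assumption}

Let $d_2(x,y)=\|f(x,\cdot)-f(y,\cdot)\|_{L_2}$. Let $\ell(x)$ be the length in $L_1$ of the curve $u\mapsto f(u,\cdot)$, $0\le u\le x$. Assumption \ref{as:bv} gives $0\le\ell\le B$ and
\begin{equation}\label{eq:length}
d_2^2(x,y)\le\|f(x,\cdot)-f(y,\cdot)\|_{L_1}\le|\ell(x)-\ell(y)|.
\end{equation}

\begin{assumption}\label{as:sep}
For some $\beta\in[1,2]$, $L>0$, $\Delta_n\ge0$ and $\tau:[0,1]\to[0,B]$, all $x,y$ satisfy
\[
L|x-y|_\circ-\Delta_n\ \le\ d_2(x,y)^{2/\beta}\ \le\ |\tau(x)-\tau(y)|+\Delta_n .
\]
\end{assumption}

The main case is $\beta=1$. There the upper bound is automatic by \eqref{eq:length}, and the lower bound is the non-repetition condition of \cite{WMS}, placed on the $L_2$ metric. Using the cyclic distance only weakens it.

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions \ref{as:bv} and \ref{as:sep}, with probability $1-O(1/n)$, the output of Algorithm \ref{alg:main} satisfies
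\[
\frac1{n^2}\|\hat P-P\|_F^2\le C\Big(n^{-\beta/(2\beta-1)}+\sqrt{\frac{\Delta_n}{n}}\Big)\log^{14}n .
\]
In particular, suppose that Assumption \ref{as:bv} holds and $d_2^2(x,y)\ge L|x-y|_\circ$ for all $x,y$. Then the MSE is at most $Cn^{-1}\log^{14}n$, and the final metric has distortion $C$ and average additive error $Cn^{-1}\log^{14}n$.
\end{theorem}

The conditions of \cite{MC} and \cite{WMS} concern instead the population versions of $\hat d_0$ and $\hat d_1$,
\[
d_0^2(x,y)=\Big|\int (f(x,v)-f(y,v))\,dv\Big|,\qquad
d_1^2(x,y)=\int\Big|\int (f(x,v)-f(y,v))f(u,v)\,dv\Big|\,du .
\]

\begin{corollary}\label{cor:old}
Suppose that Assumption \ref{as:bv} holds and that, for $d=d_0$ or $d=d_1$, we have $d^2(x,y)\ge L|x-y|_\circ-O(\sqrt{(\log n)/n})$ uniformly in $x,y$. Then, with probability $1-O(1/n)$, Algorithm \ref{alg:main} has MSE $O(n^{-3/4}\log^8n)$.
\end{corollary}

Corollary 2 of \cite{WMS} gives $n^{-1/2}\plog n$. It also requires a piecewise Lipschitz condition and a bound on the number of components of the nearest neighbor graph, and neither is needed here.

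\subsection{Lower bounds}

Let $G(m,1/2,k)$ denote $G(m,1/2)$ with a clique added on a uniformly random set of $k$ vertices. We use the \emph{planted clique conjecture} in the following form \cite{BBH}. If $k_m\le m^{1/2-\delta}$ for a fixed $\delta>0$, then every randomized polynomial-time test between $G(m,1/2)$ and $G(m,1/2,k_m)$ has error probabilities that sum to at least $1-o(1)$.

\begin{theorem}\label{thm:lower}
Consider the undirected model.

(a) There is a graphon satisfying Assumptions \ref{as:bv} and \ref{as:sep}, with $\beta=1$ and $\Delta_n=0$, for which every estimator has expected MSE at least $c/n$.

(b) Assume the planted clique conjecture. Fix a rational $\beta\in[1,2)$, a number $\gamma\in(0,1)$ with $\gamma\le1/(2\beta-1)$, and $\epsilon>0$. There are graphons $f_n$ satisfying Assumptions \ref{as:bv} and \ref{as:sep}, with fixed $B,L$ and $\Delta_n\asymp n^{-\gamma}$, such that every randomized polynomial-time estimator has
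\[
\mathbb P\Big\{\frac1{n^2}\|\hat P-P\|_F^2\le n^{-\epsilon}\sqrt{\Delta_n/n}\Big\}\to0 .
\]
When $\beta=1$, both $d_0^2$ and $d_1^2$ lie between $|x-y|/8-\Delta_n$ and $|x-y|+\Delta_n$ for these graphons.
\end{theorem}

For $\beta=1$, the exponent in Theorem \ref{thm:main} is therefore optimal for $\Delta_n\asymp n^{-\gamma}$ with any $\gamma>0$. For $1<\beta<2$ we have proved optimality only when $\Delta_n\gtrsim n^{-1/(2\beta-1)}$.

Taking $\beta=1$ and $\gamma=1/2$ shows that the exponent $3/4$ in Corollary \ref{cor:old} is optimal, even when Assumptions 1--3 of \cite{WMS} all hold for $d_1$. By Theorem \ref{thm:metric}, those assumptions then cannot yield a polynomial-time metric with bounded distortion and additive error $n^{-1/2-\epsilon}$.

\section{Examples}

The following graphons satisfy Assumption \ref{as:sep} with $\beta=1$ and $\Delta_n=0$. Whenever they also satisfy Assumption \ref{as:bv}, Algorithm \ref{alg:main} estimates them at rate $n^{-1}\plog n$, without being told which case it faces.

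{\bf Inhomogeneous small-world networks.} Fix $0<w<1/2$. Suppose that $f\ge b+\eta$ when $|x-y|_\circ\le w$ and $f\le b$ otherwise. Then $d_2^2(x,y)\ge2\eta^2\min\{|x-y|_\circ,2w,1-2w\}$. On either side of the boundary, $f$ may oscillate or have further jumps.

{\bf Comparisons with a margin.} Suppose that $f\ge1/2+\eta$ when $x>y$ and $f\le1/2$ when $x<y$. Then $d_2^2(x,y)\ge\eta^2|x-y|$. The winning probabilities need not be monotone.

{\bf Unknown boundary curves.} Suppose that $x\mapsto f(x,\cdot)$ is continuous and injective into $L_2$. Suppose also that every point of $[0,1]$ has a neighborhood $O$, an interval $J$ and a map $\phi:O\to J$ with two properties. First, $|\phi(x)-\phi(y)|\ge\eta|x-y|$. Second, within $O\times J$, all values of $f$ on one side of the graph of $\phi$ exceed all values on the other side by at least $\eta$. Then $d_2^2(x,y)\ge\eta^3|x-y|$ on $O$, and compactness gives a global constant $L$.

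\section{Conclusion}

A vertex metric with additive error $\Delta$ yields MSE $\sqrt{\Delta/n}$ for graphons of bounded variation, up to logarithms. Under the planted clique conjecture, polynomial-time methods cannot improve this exponent. When the cross-sections are linearly separated, the gain can be fed back into the metric until the minimax rate is reached. The linear separation condition excludes block models and Lipschitz graphons, and we make no minimax claim for those. Our results are theoretical: we have not optimized the logarithmic factors or the size of \eqref{eq:fit}, and we report no simulations.

\begin{thebibliography}{99}\small
\bibitem{BTR} B. Bhaskar, G. Tang and B. Recht. Atomic norm denoising with applications to line spectral estimation. \emph{IEEE Trans. Signal Process.}, 2013.
\bibitem{BM} M. Braverman and E. Mossel. Noisy sorting without resampling. \emph{SODA}, 2008.
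\bibitem{BBH} M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{CA} S. Chan and E. Airoldi. A consistent histogram estimator for exchangeable graph models. \emph{ICML}, 2014.
\bibitem{Cha} S. Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.}, 2015.
\bibitem{CX} Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{JMLR}, 2016.
\bibitem{GLZ} C. Gao, Y. Lu and H. Zhou. Rate-optimal graphon estimation. \emph{Ann. Statist.}, 2015.
\bibitem{HR} J.-C. H\"utter and P. Rigollet. Optimal rates for total variation denoising. \emph{COLT}, 2016.
\bibitem{JLS} J. Janssen, N. Lin and A. Smith. Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates. arXiv:2605.27172, 2026.
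\bibitem{JS} J. Janssen and A. Smith. Reconstruction of line-embeddings of graphons. \emph{Electron. J. Stat.}, 2022.
\bibitem{LM} A. Liu and A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. \emph{COLT}, 2020.
\bibitem{LG} Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728, 2023.
\bibitem{MC} O. H. Madrid Padilla and Y. Chen. Graphon estimation via nearest neighbor algorithm and 2D fused lasso denoising. arXiv:1805.07042, 2018.
\bibitem{MPW} C. Mao, A. Pananjady and M. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. \emph{Ann. Statist.}, 2020.
\bibitem{MWR} C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. \emph{ALT}, 2018.
\bibitem{OL} F. Ong and M. Lustig. Beyond low rank + sparse: multiscale low rank matrix decomposition. \emph{IEEE J. Sel. Top. Signal Process.}, 2016.
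\bibitem{PCV} E. Pilliat, A. Carpentier and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. \emph{SODA}, 2024.
\bibitem{ROV} E. Richard, G. Obozinski and J.-P. Vert. Tight convex relaxations for sparse matrix factorization. \emph{NIPS}, 2014.
\bibitem{SBGW} N. Shah, S. Balakrishnan, A. Guntuboyina and M. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. \emph{IEEE Trans. Inform. Theory}, 2017.
\bibitem{Tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 1995.
\bibitem{WMS} S. Wei, O. H. Madrid-Padilla and J. Sharpnack. Distributed Cartesian power graph segmentation for graphon estimation. arXiv:1805.09978, 2018.
\bibitem{Xu} J. Xu. Rates of convergence of spectral methods for graphon estimation. \emph{ICML}, 2018.
\bibitem{ZLZ} Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika}, 2017.
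\end{thebibliography}

\newpage
\section{Appendix for ``Iterated Metric Refinement for Minimax Graphon Estimation in Polynomial Time''}

Theorem \ref{thm:order} combines a bound on the noise with a bound on the penalty. Let $\Pi_U$ denote orthogonal projection onto $U$, and define the convex set
\[
K_\Sigma=\big\{Z:\ \|\Pi_UZ\Pi_{U'}\|_{\rm op}\le\lambda\sqrt{\dim U+\dim U'}\ \text{ for all }U,U'\in\mathcal U(\Sigma)\big\}.
\]
By duality of the operator and nuclear norms, $|\langle Z,M\rangle|\le\lambda\Omega_\Sigma(M)$ for all $Z\in K_\Sigma$.

\begin{lemma}\label{lem:noise}
With probability at least $1-2n^{-n}$, for every $\Sigma$ with $|\Sigma|\le\log^4n$ we can write $A-P=Z+Y$ with $Z\in K_\Sigma$ and $\|Y\|_F^2\le Cn\log^5n$.
\end{lemma}

\begin{proof}
The diagonal of $A-P$ has squared norm at most $n$ and can be placed in $Y$. Let $W$ be the off-diagonal part. For unit vectors $u,v$, the variable $u^\top Wv$ is a linear combination of independent centered variables with ranges of length one. The squared coefficients sum to at most $2$. Hoeffding's inequality gives $\mathbb P\{u^\top Wv>t\}\le e^{-t^2}$.

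Fix $\Sigma$ and a pair $U,U'$, and put $m=\dim U+\dim U'\ge2$. The norm $\|\Pi_UW\Pi_{U'}\|_{\rm op}$ is at most twice the maximum of $u^\top Wv$ over $1/4$-nets of the two unit spheres. These nets can be chosen to give at most $9^m$ pairs. So the norm exceeds $\lambda\sqrt m$ with probability at most $(9n^{-9})^m$. There are at most $4n^6$ pairs $U,U'$, and hence $\mathbb P\{W\in K_\Sigma\}\ge1/2$.

We now use Talagrand's inequality \cite{Tal}: if $X$ has independent coordinates in $[0,1]$ and $K$ is closed and convex, then $\mathbb P\{X\in K\}\,\mathbb P\{{\rm dist}(X,K)\ge t\}\le e^{-t^2/4}$. Allowing a factor $\sqrt2$ in the distance for symmetric matrices, we obtain
\[
\mathbb P\{{\rm dist}_F(W,K_\Sigma)\ge t\}\le2e^{-t^2/8}.
\]
Put $s=\lfloor\log^4n\rfloor$ and $t^2=16sn\log n$. A union bound over the at most $n^{ns}$ sets $\Sigma$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:penalty}
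Every ordering $\sigma$ satisfies $\Omega_{\{\sigma\}}(P)\le CBn\,\mathcal R(\sigma)\log^4n$.
\end{lemma}

\begin{proof}
Label the vertices by their ranks, so that $V=\mathbb Z_n$ and $r_i=i$. Fix a bijection $\pi$, with associated $D$ and $Q$, and put $N=1+D/Q$. Define a norm on vectors by
\[
\omega(u)=\min\Big\{\sum_{U\in\mathcal U(\{\sigma\})}\sqrt{N+\dim U}\,\|u_U\|_2\ :\ u=\sum_Uu_U,\ u_U\in U\Big\}.
\]
Since $a+b\le(N+a)(N+b)/N$ for $a,b\ge0$, we have
\begin{equation}\label{eq:rankone}
\Omega_{\{\sigma\}}(uv^\top)\le\frac{\omega(u)\omega(v)}{\sqrt N}\le\frac{\omega(u)^2+\omega(v)^2}{2\sqrt N}.
\end{equation}

\emph{Step 1: reduction to arcs.} Split $\{1,\dots,n\}$ recursively into two intervals whose sizes differ by at most one, down to singletons. Rotate all these intervals by one uniformly random element of $\mathbb Z_n$. This gives a tree $\mathcal I$ of arcs, of depth at most $\lceil\log_2n\rceil$. Expectations in this proof refer to the rotation.

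Put $\psi_I=\one_I/|I|-\one_{I^+}/|I^+|$, where $I^+$ is the parent of $I$, and put $\psi_I=\one/n$ at the root. Then $\|\psi_I\|_1\le2$. By telescoping, $x=\sum_I\langle\psi_I,x\rangle\one_I$ for every vector $x$. Therefore
\[
P=\sum_{I,J\in\mathcal I}\theta_{IJ}\one_I\one_J^\top,\qquad \theta_{IJ}=\psi_I^\top P\psi_J .
\]
For siblings $J,J'$, the sum $|\langle\psi_J,x\rangle|+|\langle\psi_{J'},x\rangle|$ is the absolute difference between the means of $x$ on $J$ and on $J'$. This is at most the variation of $x$ on their parent. Each row of $P$ has variation at most $2B$ around the cycle, so $\sum_J|\langle\psi_J,P_i\rangle|\le1+2B\lceil\log_2n\rceil$. It follows that $\sum_J|\theta_{IJ}|\le CB\log n$ for every $I$. Using columns, $\sum_I|\theta_{IJ}|\le CB\log n$ for every $J$. By \eqref{eq:rankone}, for every rotation,
\begin{equation}\label{eq:arcs}
\Omega_{\{\sigma\}}(P)\le\frac{CB\log n}{\sqrt N}\sum_{I\in\mathcal I}\omega(\one_I)^2 .
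\end{equation}

\emph{Step 2: counting segments.} For $J\subseteq\mathbb Z_n$, let $k(J)$ be the number of maximal segments of $\sigma$ contained in $\pi^{-1}(J)$. Split a vector along these segments and apply the Cauchy--Schwarz inequality. The two kinds of subspace give, respectively,
\begin{equation}\label{eq:two}
\omega(\one_{\pi^{-1}(J)})^2\le2Nk(J)|J|,\qquad
\omega(v)^2\le\big(Nk(J)+|J|\big)\|v\|_2^2\quad\text{if }{\rm supp}\,v\subseteq\pi^{-1}(J).
\end{equation}
Each maximal segment, except possibly one that starts at $\sigma_1$, begins with a step of the sequence $(\pi_{\sigma_t})_t$ that enters $J$. A step of cyclic length $h$ enters a uniformly rotated arc with probability at most $h/n$. So $\E k(J)\le1+Q/n\le3Q/n$ for a rotated arc, and $\E k(J)\le6Q/n$ for a rotated union of two arcs.

\emph{Step 3: displaced vertices.} For $m=1,2,4,\dots$ up to $n/2$, let $V_m=\{i:m\le|\pi_i-i|_\circ<2m\}$. Then $\sum_mm|V_m|\le D$. For $I\in\mathcal I$ write
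\[
\one_I=\one_{\pi^{-1}(I)}+\sum_mv_{I,m},
\]
where $v_{I,m}$ is the restriction of $\one_I-\one_{\pi^{-1}(I)}$ to $V_m$.

If $v_{I,m}(i)\ne0$, exactly one of $i$ and $\pi_i$ lies in $I$. Then $\pi_i$ is at distance less than $2m$ from one of the two end elements of $I$. Thus $v_{I,m}$ is supported on $\pi^{-1}(J)$, where $J$ is a union of two arcs that rotates with $I$, and $|J|\le8m$. Moreover,
\[
\|v_{I,m}\|_2^2\le|V_m\cap I|+|V_m\cap\pi^{-1}(I)|.
\]
The right side is always at most $2|I|$, and its mean is $2|I||V_m|/n$. In the second inequality of \eqref{eq:two}, we use the first of these facts for the term $Nk(J)$ and the second for the term $|J|$. Together with Step 2, this gives
\[
\E\,\omega(\one_{\pi^{-1}(I)})^2\le\frac{|I|}n\,6NQ,\qquad
\E\,\omega(v_{I,m})^2\le\frac{|I|}n\big(12NQ+16m|V_m|\big).
\]
There are $O(\log n)$ values of $m$, so $\E\,\omega(\one_I)^2\le C(|I|/n)(NQ+D)\log^2n$. Also $\sum_I|I|\le Cn\log n$. Taking expectations in \eqref{eq:arcs} yields
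\[
\Omega_{\{\sigma\}}(P)\le CB\,\frac{NQ+D}{\sqrt N}\log^4n\le CB\sqrt{Q(Q+D)}\,\log^4n .
\]
It remains to minimize over $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}.]
Work on the event of Lemma \ref{lem:noise}. Let $M$ solve \eqref{eq:fit} to additive accuracy $1$, and put $H=M-P$. Comparing $M$ with $P$ gives
\[
\|H\|_F^2\le2\langle Z+Y,H\rangle+2\lambda\Omega_\Sigma(P)-2\lambda\Omega_\Sigma(M)+1 .
\]
We have $\langle Z,H\rangle\le\lambda\Omega_\Sigma(M)+\lambda\Omega_\Sigma(P)$ and $2\langle Y,H\rangle\le2\|Y\|_F^2+\|H\|_F^2/2$. Hence
\[
\|H\|_F^2\le8\lambda\Omega_\Sigma(P)+Cn\log^5n .
\]
Now use $\Omega_\Sigma\le\Omega_{\{\sigma\}}$ for $\sigma\in\Sigma$, Lemma \ref{lem:penalty}, and $\mathcal R\ge1/2$. Clipping does not increase the error.

For the remark on exhaustive search, let $\hat\sigma$ be the selected ordering and $\sigma^*$ the true one. Take $Z\in K_{\{\hat\sigma,\sigma^*\}}$, and repeat the argument with $\Omega_{\{\hat\sigma\}}(M)$ and $\Omega_{\{\sigma^*\}}(P)$ as the two penalties.
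\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:metric}.]
Let $N$ be the least power of two with $N\ge\max\{1,n\Delta\}$. If $n<4N$, the bound $\mathcal R\le\sqrt n$ suffices. Otherwise let $\sigma$ be the output of Algorithm \ref{alg:order} with this $N$.

Put $\rho=na\hat d^{\,p}$, and multiply the $e_i$ and $\tau_i$ in \eqref{eq:metric} by $n$. Then $\sum_ie_i\le nN$, $\tau_i\in[0,\kappa n]$, and
\[
|r_i-r_j|_\circ-e_i-e_j\le\rho(i,j)\le|\tau_i-\tau_j|+e_i+e_j .
\]
Because $p\le2$, we also have $\rho(i,k)\le2\rho(i,j)+2\rho(j,k)$. The algorithm only compares distances, so we may regard it as running on $\rho$.

\emph{Step 1: the groups are tight.} Let $R_g=\max_{i\in g}\rho(c_g,i)$. Suppose that $m\ge4N$ vertices are unassigned when $g$ is formed. At least $m/2$ of them have $e_i\le2nN/m$. Sort these by $\tau_i$, and form at least $m/(4N)$ disjoint consecutive batches of size $N$. In one batch the $\tau_i$ have range at most $4\kappa nN/m$. That batch is a candidate for $g$, so $R_g\le8\kappa nN/m$. Since $m$ decreases by $N$ each time, $\sum_gR_g\le8\kappa n\log n$.

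Let $b_g\in g$ minimize $e_i$ over $g$, and put $z_g=r_{b_g}$ and $\eta_g=R_g+e_{b_g}$. As $\sum_ge_{b_g}\le n$,
\[
E:=\sum_g\eta_g\le C\kappa n\log n .
\]
Every $i\in g$ satisfies
\begin{equation}\label{eq:ingroup}
|r_i-z_g|_\circ\le\rho(i,b_g)+e_i+e_{b_g}\le4R_g+2e_i .
\end{equation}

\emph{Step 2: the tour of the groups is short.} For groups $g,h$, two applications of the relaxed triangle inequality give
\[
\rho(c_g,c_h)\le4\big(|\tau_{b_g}-\tau_{b_h}|+\eta_g+\eta_h\big),\qquad
|z_g-z_h|_\circ\le4\big(\rho(c_g,c_h)+\eta_g+\eta_h\big).
\]
When $j\ge2$ paths remain, take one end group from each and sort these groups by $\tau_{b_g}$. Over the $j-1$ consecutive pairs, the values $\rho(c_g,c_h)$ sum to at most $4(\kappa n+2E)$. So the link that the algorithm adds has $\rho(c_g,c_h)\le4(\kappa n+2E)/(j-1)$. Each group belongs to at most two links. Summing over $j$,
\begin{equation}\label{eq:links}
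\sum_{\text{links }gh}|z_g-z_h|_\circ\le C\kappa n\log^2n .
\end{equation}

\emph{Step 3: construction of $\pi$.} Between $3N$ and $4N$ vertices are left unassigned. Treat them as one more group, linked to the end of the path, with an arbitrary $z_g$. This adds at most $n$ to \eqref{eq:links}. Write $g(i)$ for the group of $i$. By \eqref{eq:ingroup},
\[
D_0:=\sum_i|r_i-z_{g(i)}|_\circ\le C\kappa nN\log n .
\]
Join each $r_i$ to $z_{g(i)}$ by a shortest arc. Some edge of the cycle $\mathbb Z_n$ lies on at most $D_0/n$ of these arcs. Delete that edge. On the resulting line, the distances from $r_i$ to $z_{g(i)}$ sum to at most $2D_0$.

Let $\pi$ place the groups along this line in increasing order of $z_g$. Each group occupies consecutive positions, in the internal order given by $\sigma$. A monotone matching minimizes total distance on a line. Comparing $\pi$ with $r$ therefore gives
\[
\sum_i|\pi_i-z_{g(i)}|_\circ\le2D_0,\qquad\text{and so}\qquad D\le3D_0 .
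\]
Each step of $\sigma$ within a group contributes $1$ to $Q$. Each group has between $N$ and $4N$ members, so every $i\in g$ satisfies
\[
|\pi_i-z_g|_\circ\le w_g:=4N+\frac1N\sum_{j\in g}|\pi_j-z_g|_\circ .
\]
A step from group $g$ to group $h$ thus contributes at most $w_g+|z_g-z_h|_\circ+w_h$. Since $\sum_gw_g\le4n+2D_0/N$, the bound \eqref{eq:links} gives $Q\le C\kappa n\log^2n$. Hence $\mathcal R(\sigma)\le C\kappa\sqrt N\log^2n$. Finally $N\le2(1+n\Delta)$, and the MSE bound follows from Theorem \ref{thm:order}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}.]
Let $r_i$ be the rank of $\xi_i$. Given the labels, Assumption \ref{as:bv} places us in the setting of Section 3.1. Algorithm \ref{alg:main} uses $O(\log n\log\log n)$ orderings, so the single event of Theorem \ref{thm:order} covers every round.

Let $X$ be a sum of independent $[0,1]$-valued variables, with $\E X=\mu$. Then $\E e^X\le e^{2\mu}$ and $\E e^{-X}\le e^{-\mu/2}$. So $\mu/2-3\log n\le X\le2\mu+3\log n$, except with probability $2n^{-3}$. Given $\xi_i$ and $\xi_j$, apply this to the number of other labels in the shorter arc between them, and to $\sum_{k\ne i,j}(P_{ik}-P_{jk})^2$. With probability $1-O(1/n)$, for all $i,j$,
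\begin{gather*}
\frac{|r_i-r_j|_\circ}{n}\le2|\xi_i-\xi_j|_\circ+\frac{C\log n}n,\\
\frac14d_2^2(\xi_i,\xi_j)-\frac{C\log n}{n}\le\frac{\|P_i-P_j\|_2^2}{n}\le2d_2^2(\xi_i,\xi_j)+\frac{C\log n}n .
\end{gather*}
The rest of the proof is deterministic.

Let $\hat P$ and $\hat d$ be the estimate and the metric of round $t$, and let $\varepsilon_t$ be the MSE. Put $\eta_i=(\|\hat P_i-P_i\|_2^2+\log n)/n$. By the triangle inequality,
\[
d_2^2(\xi_i,\xi_j)\le C\big(\hat d^2(i,j)+\eta_i+\eta_j\big),\qquad
\hat d^2(i,j)\le C\big(d_2^2(\xi_i,\xi_j)+\eta_i+\eta_j\big).
\]
Apply the subadditive map $x\mapsto x^{1/\beta}$ to both inequalities, and use Assumption \ref{as:sep} and the bound on the ranks. We find that \eqref{eq:metric} holds with $p=2/\beta$, a constant $a$, $\tau_i=C\tau(\xi_i)$ and $e_i=C(\Delta_n+\eta_i^{1/\beta})$. By Jensen's inequality, $\hat d$ has distortion $C$ and average additive error
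\begin{equation}\label{eq:newmetric}
C\Big(\Delta_n+\Big(\varepsilon_t+\frac{\log n}n\Big)^{1/\beta}\Big).
\end{equation}
Theorem \ref{thm:metric} now gives, with $\Gamma=Cn^{-1/2}\log^7n$ and $C\ge1$,
\[
\varepsilon_{t+1}\le\Gamma\max\Big\{\sqrt{\Delta_n},\ \Big(\frac{\log n}{n}\Big)^{1/(2\beta)},\ \varepsilon_t^{1/(2\beta)}\Big\}.
\]
Put $\varepsilon_*=\max\{\Gamma\sqrt{\Delta_n},\,\Gamma^{2\beta/(2\beta-1)}\}$. Then $\varepsilon_*\ge(\log n)/n$ and $\Gamma\varepsilon_*^{1/(2\beta)}\le\varepsilon_*$. So $x_t=\max\{1,\varepsilon_t/\varepsilon_*\}$ satisfies $x_{t+1}\le x_t^{1/(2\beta)}\le\sqrt{x_t}$. Clipping ensures $\varepsilon_0\le1$, so $x_0\le n$ and $x_T\le2$. Thus $\varepsilon_T\le2\varepsilon_*$, which gives the stated bound.

For the special case, take $\beta=1$, $\Delta_n=0$ and $\tau=\ell$, and apply \eqref{eq:newmetric} at $t=T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:old}.]
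We use the concentration argument of \cite{WMS}. Let $i\ne k$. Given $\xi_i$ and $\xi_k$, the quantity $\langle A_i,A_k\rangle/n$ is, up to $O(1/n)$, an average of independent bounded variables with mean $\int f(\xi_i,v)f(\xi_k,v)\,dv$. Apply Hoeffding's inequality to these averages. After replacing them by their means, apply it again to the average over $k$ in $\hat d_1^2$. With probability $1-O(1/n)$,
\[
\max_{i,j}\big|\hat d_1^2(i,j)-d_1^2(\xi_i,\xi_j)\big|\le C\sqrt{(\log n)/n}.
\]
A single application gives the same bound for $\hat d_0^2$.

By \eqref{eq:length}, both $d_0^2(x,y)$ and $d_1^2(x,y)$ are at most $|\ell(x)-\ell(y)|$. Combine this with the assumed lower bound and the bound on the ranks from the previous proof. One of $\hat d_0,\hat d_1$ then satisfies \eqref{eq:metric} with $p=2$, constant distortion and $\Delta=O(\sqrt{(\log n)/n})$. Its orderings remain in $\Sigma$ in the last round, so Theorem \ref{thm:metric} applies to the output.
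\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}.]
(a) Take $f(x,y)=\frac14+\frac12\one\{x+y>1\}$, for which $d_2^2(x,y)=|x-y|/4$. Fix $i\ne j$ and condition on all labels except $\xi_i$. The points $1-\xi_k$, $k\ne i$, divide $[0,1]$ into $n$ intervals. Let $s_-,s_+$ be the lengths of the two intervals adjacent to $1-\xi_j$.

Moving $\xi_i$ from one of these intervals to the other changes $P_{ij}$ from $1/4$ to $3/4$. It changes the law of no other edge. The two laws of $A$ are therefore at total variation distance $1/2$, and Le Cam's two-point bound gives
\[
\E(\hat P_{ij}-P_{ij})^2\ge c\,\E\min\{s_-,s_+\}=\frac{c}{2n}.
\]
Summing over $i\ne j$ proves the claim.

(b) \emph{The graphons.} Put $\delta=\min\{\epsilon/2,1/4\}$ and
\[
q=\lceil n^\gamma\rceil,\qquad m=\lfloor n/(4q)\rfloor,\qquad \nu=\lceil m^{1/2+\delta}\rceil,\qquad \bar k=\frac n{2q\nu}\asymp m^{1/2-\delta}.
\]
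Divide $[0,1]$ into $q$ equal \emph{windows}. Divide the left half of each window into $\nu$ equal \emph{cells}, and call the right half its \emph{background}. A cell contains $\bar k$ vertices in expectation, and
\begin{equation}\label{eq:size}
\bar k/n\asymp m^{-\delta}(qn)^{-1/2}.
\end{equation}
Let $\bar x$ be the right endpoint of the window of $x$. Put $\alpha=(\beta-1)/2$, with the convention $t_+^0=\one\{t>0\}$. Define
\[
b(x,y)=\tfrac12(\bar x+\bar y-1)_+^\alpha,\qquad
f_n(x,y)=\tfrac14+b(x,y)+\tfrac14\one\{x,y\text{ lie in the same cell}\}.
\]
Every cross-section has variation at most $1$. If $\bar x=u/q$ and $\bar y=(u+h)/q$ with $h\ge0$, then
\[
\|b(x,\cdot)-b(y,\cdot)\|_{L_2}^2=\frac1{4q^{\beta}}\sum_{j=1}^{u+h}\big(j^\alpha-(j-h)_+^\alpha\big)^2\asymp(h/q)^\beta .
\]
For the lower bound, keep the terms with $j\le h$. For the upper bound, the terms with $j\le2h$ sum to $O(h^\beta)$. The remaining terms are $O(h^2j^{2\alpha-2})$, and they also sum to $O(h^\beta)$ because $\alpha<1/2$.

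The cell term changes $d_2$ by at most $\sqrt{\bar k/n}$. By \eqref{eq:size} and $\gamma\le1/(2\beta-1)$, we have $\bar k/n\le Cq^{-\beta}$. Therefore
\[
c|x-y|-C/q\le d_2(x,y)^{2/\beta}\le C|x-y|+C/q,
\]
and Assumptions \ref{as:bv} and \ref{as:sep} hold with $\Delta_n=C/q$ and suitable constants $B,L$.

Now let $\beta=1$ and $x<y$. Then $b(y,\cdot)-b(x,\cdot)$ is nonnegative and has integral $(\bar y-\bar x)/2$. The cell terms have $L_1$ norm at most $1/q$, and $1/4\le f_n\le1$. These facts give the stated bounds on $d_0^2$ and $d_1^2$.

\emph{An accurate estimator recovers a random cell.} We can generate the network in two stages. First draw a graph $H$ in which vertices of the same cell are adjacent, and all other pairs are adjacent independently with probability $1/2$. Then draw $A_{ij}$ with mean $H_{ij}/2+b(\xi_i,\xi_j)$.

Choose a cell uniformly at random. Let $S$ be its vertex set, and let $U$ be the set of background vertices in the same window. With probability $1-o(1)$ we have $\bar k/2\le|S|\le2\bar k$ and $|U|\ge m$; otherwise we declare failure. Form a set $F$ of size $m$ by adding $m-|S|$ uniformly chosen vertices of $U$ to $S$.

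Suppose that the conclusion fails. By \eqref{eq:size}, some polynomial-time estimator then has $\|\hat P-P\|_F^2=o(n\bar k)$ with probability at least $c_0>0$, along a subsequence of $n$. There are $n/(2\bar k)$ cells. By Markov's inequality, with probability at least $c_0-o(1)$ the rows in $S$ have total squared error $o(\bar k^2)$. Some $i\in S$ then has $\|\hat P_i-P_i\|_2^2=o(\bar k)$. For this $i$, the set
\[
\hat S_i=\{j\in F:\hat P_{ij}>3/8+b(\xi_i,\xi_j)\}
\]
differs from $S$ in $o(\bar k)$ vertices.

By Hoeffding's inequality, with probability $1-o(1)$ every vertex of $F\setminus S$ has at most $0.6|S|$ neighbors in $S$ in the graph $H$. In that case $S$ is exactly the set of vertices of $F$ that have at least $\frac34|\hat S_i|$ neighbors in $\hat S_i$ in the graph $H$. Trying every $i\in F$ thus produces a list that contains $S$ with probability at least $c_0/2$. By averaging, there is $k_n\in[\bar k/2,2\bar k]$ for which this remains true conditionally on $|S|=k_n$.

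\emph{The reduction.} Condition further on the chosen cell, on $F$, and on the cell or background of every vertex outside $F$. By symmetry, $S$ is a uniform $k_n$-subset of $F$. So the restriction of $H$ to $F$ has law $G(m,1/2,k_n)$. The law of the other edges of $H$ does not depend on which subset $S$ is. The values $b(\xi_i,\xi_j)$ do not depend on it either, because $F$ lies in one window.

Given a graph on $m$ vertices, we can therefore sample everything else, insert the given graph as the restriction of $H$ to $F$, generate $A$, and compute the list above. We accept if the list contains a clique of the given graph with at least $3\log_2m$ vertices. The integers $n,q,\nu,k_n$ are bounded by a fixed polynomial in $m$, since $\gamma<1$. So the test can try all their values and still run in polynomial time.

Under $G(m,1/2)$ the test accepts with probability $o(1)$, because with high probability no such clique exists. Under $G(m,1/2,k_n)$ it accepts with probability at least $c_0/2-o(1)$ for infinitely many $m$. Since $k_n\le m^{1/2-\delta/2}$ for large $n$, this contradicts the planted clique conjecture.
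\end{proof}

\end{document}
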